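\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,array}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\w}{\bm{w}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Lyapunov Proof for the Convergence\\ of Task-specific ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

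\begin{abstract}
The Alternating Direction Method of Multipliers with Guidance from Optimality (GO-ADMM) lets an arbitrary module, such as a trained network, propose a solution of the smooth subproblem, and accepts the proposal when it reduces a residual by a fixed factor. Liu, Mu and Zhang proved that the residuals, the constraint violations and the objective errors of this method tend to zero. Their argument expands each residual over the whole history of the iteration. This work proves the same theorem, under the same assumptions and for the same range of factors, by comparing two consecutive iterates. An explicit weighted sum of the squared distance to a solution and the squared residual decreases at every step. A completed square in the same calculation controls the objective error. The worst-case rate follows with an explicit constant, and a scalar example shows that the bound on the factor cannot be relaxed in general.
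\end{abstract}

\begin{IEEEkeywords}
Task-specific ADMM, inexact ADMM, Lyapunov function, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} problems in imaging and learning balance a data term against a prior, and lead to the convex model
\begin{equation}\label{eq:model}
\min_{\x\in\R^n,\,\y\in\R^m} f(\x)+g(\y),\quad \text{s.t.}\ \A\x+\B\y=\cc .
\end{equation}
Here $f(\x)=l(\Q\x)$ with $l:\R^p\to\R$ smooth and strongly convex, and $g$ is closed, proper and convex. The matrices $\A$, $\B$ and $\Q$ may be rank deficient, so $f$ need not be strongly convex. The Alternating Direction Method of Multipliers (ADMM)~\cite{glowinski} solves Eq.~\eqref{eq:model} by updating $\x$, $\y$ and a multiplier in turn.

To bring task information into these updates, Liu, Mu and Zhang~\cite{liu} introduced ADMM with Guidance from Optimality (GO-ADMM). A designed or trained module suggests a candidate for the $\x$-subproblem, and a residual test decides whether it is used. Their main result~\cite[Theorem~1]{liu} says that the method converges in feasibility and objective value whatever the modules are. The difficulty is a feedback loop. The test imposes no summable tolerance, so the errors can be bounded only through the step lengths, while the step lengths can be bounded only through the errors.

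\begin{table*}[t]
\centering
\renewcommand\arraystretch{1.25}
\caption{How the two proofs handle each part of the convergence analysis.}
\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
Part & Proof in~\cite{liu} & This work\\
\hline\hline
Residual recursion & Unrolled over all earlier steps & Squared once\\
\hline
Cross term & Double sums, with a Young parameter chosen afterwards & One completed square\\
\hline
Vanishing residual & Separate $\varepsilon$-argument that splits a convolution & Read from the telescoping sum\\
\hline
Objective values & Optimality conditions used again, bounded iterates, four limits & Read from the completed square by convexity\\
\hline
Worst-case rate & Details referred to~\cite{yue} & Read from the same sums\\
\hline
\end{tabular}
\end{table*}

\subsection{Our Contributions}

We close this loop within a single iteration, by treating the right-hand side of the test as part of the state. Tab.~\ref{tab:compare} lists the steps that this removes. In summary:
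\begin{itemize}
\item We give a two-term Lyapunov function for GO-ADMM with no parameter to tune. Its coefficient of decrease is positive exactly under the condition assumed in~\cite{liu}.
\item We keep the full monotonicity gap inside the square that absorbs the error. Convergence of the objective values then needs no further estimate on the iterates.
\item We recover the worst-case rate of~\cite{liu} with an explicit constant, and show that the theorem fails at the endpoint of its parameter range.
\end{itemize}
The proofs use only elementary convex analysis, and no result of the cited papers is invoked.

\section{Review on Existing Analyses}

With a multiplier $\lam$ and a penalty $\beta>0$, the methods discussed here work on the augmented Lagrangian
\begin{align*}
\mathcal{L}_\beta(\x,\y,\lam)={}&f(\x)+g(\y)-\ip{\lam}{\A\x+\B\y-\cc}\\
&+\tfrac{\beta}{2}\|\A\x+\B\y-\cc\|^2,
\end{align*}
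where $\|\cdot\|$ denotes the Euclidean norm or its operator norm.

\textbf{Exact and Summable-error Schemes:}
For exact ADMM, a weighted squared distance to a saddle point drops by at least the squared step length~\cite{boyd,he}. The identity behind our Proposition~\ref{prop:distance} is this classical calculation with an error term. The gap that we retain is also a familiar quantity; it appears, for example, in~\cite[Lemma~1]{song2026} for the exact iteration. Summable errors preserve convergence~\cite{eckstein,song2026}, but the test of GO-ADMM does not supply that hypothesis.

\textbf{Residual-reduction Schemes:}
Tests that reduce a residual by a fixed factor were developed by Yue, Yang, Wang and Yuan~\cite{yue} for quadratic data terms, and by Song, Yuan and Yue~\cite{song2020} for parabolic control. The analyses in~\cite{liu} and~\cite{song2020} both use a variational inequality at an auxiliary point, a recursion for the residual, and an auxiliary parameter that has to satisfy two inequalities. Of these ingredients we keep only the recursion. Our Proposition~\ref{prop:residual} is a restatement of~\cite[Proposition~1]{liu}, and we reprove it by the same argument.

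\textbf{Composite Lyapunov Functions:}
Adding the error of a warm-started solver to a Lyapunov function of the outer system is a known device in control. Zanelli, Tran-Dinh and Diehl~\cite{zanelli} use it for inexact model predictive control, with an outer system that is assumed to contract geometrically. We borrow the principle. No such contraction is assumed for Eq.~\eqref{eq:model}, and we instead choose the weights so that the squared step lengths cancel.

\section{The GO-ADMM Scheme}\label{sec:scheme}

We recall the method of~\cite{liu}. Let $\W\in\R^{n\times n}$ be such that $\HH=\W^\top\W+\beta\A^\top\A$ is invertible. Given $\w^k=(\x^k,\y^k,\lam^k)$, put
\begin{align*}
\s^k&=\W^\top\W\x^k+\A^\top\big(\lam^k-\beta(\B\y^k-\cc)\big),\\
\F^k(\x)&=\HH^{-1}\big(\s^k-\nabla f(\x)\big),\\
\e^k(\x)&=\nabla l(\Q\F^k(\x))-\nabla l(\Q\x).
\end{align*}
Starting from arbitrary $\w^0$ and $\hat\x^0$, iteration $k$ selects a candidate $\hat\x^{k+1}$ that passes the test
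\begin{equation}\label{eq:test}
\|\e^k(\hat\x^{k+1})\|\le\eta\,\|\e^k(\hat\x^{k})\|,
\end{equation}
and then sets
\begin{align}
\x^{k+1}&=\F^k(\hat\x^{k+1}),\label{eq:x}\\
\y^{k+1}&\in\arg\min_{\y}\mathcal{L}_\beta(\x^{k+1},\y,\lam^k),\label{eq:y}\\
\lam^{k+1}&=\lam^k-\beta(\A\x^{k+1}+\B\y^{k+1}-\cc).\label{eq:lambda}
\end{align}
As in~\cite{liu}, the minimum in Eq.~\eqref{eq:y} is understood to be attained.

\begin{remark}
The candidates tried in~\cite{liu} are $(1-\alpha)\x^k+\alpha\mathcal{D}^k(\x^k)$ for a module $\mathcal{D}^k$ and decreasing weights $\alpha$, with a numerical solver as a fallback. An acceptable candidate always exists: the minimizer of $\mathcal{L}_\beta(\x,\y^k,\lam^k)+\frac12\|\W(\x-\x^k)\|^2$ is a fixed point of $\F^k$, so its residual is zero. Our analysis covers every choice satisfying Eq.~\eqref{eq:test}.
\end{remark}

\section{Theoretical Investigations}\label{sec:theory}

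This section states the results, and the Appendix proves them. We first collect the hypotheses of~\cite{liu}. Define
\begin{equation*}
\N=\Q\HH^{-1}\big[\W^\top,\ \sqrt\beta\,\A^\top\big],\qquad \gamma=L\|\N\|,
\end{equation*}
where $L$ is the Lipschitz constant below.

\begin{assum}\label{assum}
There are $\theta,L>0$ such that $\nabla l$ is $L$-Lipschitz and
\begin{equation}\label{eq:strong}
\ip{\z-\z'}{\nabla l(\z)-\nabla l(\z')}\ge\theta\|\z-\z'\|^2
\end{equation}
for all $\z,\z'\in\R^p$. The set $\bm\Omega^*$ of triples $\w^*=(\x^*,\y^*,\lam^*)$ with
\begin{equation}\label{eq:kkt}
\begin{gathered}
\nabla f(\x^*)=\A^\top\lam^*,\qquad \B^\top\lam^*\in\partial g(\y^*),\\
\A\x^*+\B\y^*=\cc
\end{gathered}
\end{equation}
is nonempty. The factor in the test satisfies
\begin{equation}\label{eq:eta}
0<\eta<\frac{\sqrt{2\theta}}{\sqrt{2\theta}+\gamma}.
\end{equation}
\end{assum}

Eq.~\eqref{eq:kkt} is the variational inequality~\cite[Eq.~(15)]{liu} written block by block. Eq.~\eqref{eq:eta} is~\cite[Eq.~(16)]{liu}, which the proof of the theorem there also uses. With $\kappa=\eta/\sqrt{2\theta}$, its upper bound reads $\gamma\kappa<1-\eta$.

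Assumption~\ref{assum} is in force throughout this section, and $\{\w^k\}$, $\{\hat\x^k\}$ are any sequences satisfying Eqs.~\eqref{eq:test}--\eqref{eq:lambda}. Fix any $\w^*\in\bm\Omega^*$. Let $\|\w\|_\M^2=\ip{\w}{\M\w}$, where $\M=\mathtt{diag}(\W^\top\W,\ \beta\B^\top\B,\ \beta^{-1}\mathbf{I})$ is positive semidefinite. We follow four scalars:
\begin{gather*}
V_k=\|\w^k-\w^*\|_\M^2,\qquad d_k=\|\w^{k+1}-\w^k\|_\M,\\
r_k=\|\e^k(\hat\x^k)\|,\\
\begin{aligned}
G_k={}&\ip{\x^{k+1}-\x^*}{\nabla f(\x^{k+1})-\nabla f(\x^*)}\\
&+\ip{\B(\y^{k+1}-\y^*)}{\lam^{k+1}-\lam^*}.
\end{aligned}
\end{gather*}
Thus $r_k$ is the residual of the old candidate in the new subproblem, and $G_k$ is the monotonicity gap between $\w^{k+1}$ and $\w^*$. The first proposition bounds the residual by the step length.

\begin{prop}\label{prop:residual}
For every $k\ge1$,
\begin{equation}\label{eq:residual}
r_{k+1}\le\eta\, r_k+\gamma\, d_k.
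\end{equation}
\end{prop}

The second goes in the opposite direction, and bounds both the step length and the gap by the residual.

\begin{prop}\label{prop:distance}
For every $k\ge1$, we have $G_k\ge0$ and
\begin{equation}\label{eq:distance}
V_{k+1}+d_k^2+\big(\sqrt{2G_k}-\kappa r_k\big)^2\le V_k+\kappa^2r_k^2.
\end{equation}
\end{prop}

Eliminating $d_k$ between these two inequalities shows that
\begin{equation*}
E_k=\gamma^2V_k+(1-\eta)\,r_k^2
\end{equation*}
drops by at least $\delta r_k^2$ at each step, where
\begin{equation*}
\delta=(1-\eta)^2-\gamma^2\kappa^2>0.
\end{equation*}
This yields the convergence theorem.

\begin{thm}[{\cite[Theorem~1]{liu}}]\label{thm:main}
Under Assumption~\ref{assum}, the following limits hold as $k\to\infty$:
\begin{enumerate}
\item $\|\e^k(\hat\x^{k+1})\|\to0$ and $\|\B(\y^k-\y^{k+1})\|\to0$;
\item $\|\A\x^{k+1}+\B\y^{k+1}-\cc\|\to0$ and, for every $\w^*\in\bm\Omega^*$, $f(\x^{k+1})+g(\y^{k+1})\to f(\x^*)+g(\y^*)$.
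\end{enumerate}
\end{thm}

The same sums give the rate of~\cite[Corollary~1]{liu}, with both accuracy measures taken at one common iterate.

\begin{cor}\label{cor:rate}
Let $C=V_1+(\kappa^2+\eta^2)E_1/\delta$. For every $K\ge1$,
\begin{equation*}
\min_{1\le k\le K}\Big\{\|\w^k-\w^{k+1}\|_\M^2+\|\e^k(\hat\x^{k+1})\|^2\Big\}\le\frac{C}{K}.
\end{equation*}
\end{cor}

\begin{remark}
We start at $k=1$ because $\w^0$ need not satisfy $\B^\top\lam^0\in\partial g(\y^0)$. The argument allows a singular $\M$, the case $\gamma=0$, and an extended-valued $g$.
\end{remark}

\section{An Example at the Threshold}

This section is not needed for the proof. It shows that, for every ratio $L/\theta\ge1$, the strict upper bound in Eq.~\eqref{eq:eta} cannot be weakened to a non-strict one.

Take scalar variables with $\A=\Q=\beta=1$, $\B=-1$, $\cc=\W=0$ and $g=0$. For $L\ge2$, let
\begin{equation*}
l(t)=t^2+\tfrac{L-2}{2}\max\{|t|-1,0\}^2 .
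\end{equation*}
Then $l'$ is odd, with slope $2$ on $[-1,1]$ and slope $L$ elsewhere. Hence $\theta=2$, $\gamma=L$, and the upper bound in Eq.~\eqref{eq:eta} equals $2/(2+L)$. The origin satisfies Eq.~\eqref{eq:kkt}, and the optimal value is $0$. Consider
\begin{equation*}
x^k=y^k=(-1)^k,\qquad \hat x^k=-x^k,\qquad \lambda^k=0 .
\end{equation*}
Here $\hat x^{k+1}=x^k$, which is the candidate of the identity module. Since $\F^k(x)=x^k-l'(x)$, we have $\F^k(\hat x^{k+1})=-x^k$ and $\F^k(\hat x^k)=3x^k$. Thus Eqs.~\eqref{eq:x}--\eqref{eq:lambda} hold, and
\begin{align*}
|e^k(\hat x^{k+1})|&=l'(1)-l'(-1)=4,\\
|e^k(\hat x^{k})|&=l'(3)-l'(-1)=4+2L .
\end{align*}
The test is therefore passed at every step whenever $\eta\ge2/(2+L)$, yet the objective value is always $1$.

\section{Conclusions}

We derived the convergence theorem of GO-ADMM from two one-step inequalities. One weighted sum of them closes the feedback loop between errors and steps, and the square left over accounts for the objective values. The argument needs no more than the original assumptions, and it stops working exactly at a factor for which the method can cycle.

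\appendices
\section{Proofs}

We begin with two consequences of monotonicity. Fix $k\ge1$ and abbreviate
\begin{equation*}
\Delta\w=\w^{k+1}-\w^k,\quad \tilde\w=\w^{k+1}-\w^*,\quad \e=\e^k(\hat\x^{k+1}),
\end{equation*}
with the same notation for the blocks $\x,\y,\lam$. The test says that $\|\e\|\le\eta r_k$. Eqs.~\eqref{eq:y} and~\eqref{eq:lambda} give $\B^\top\lam^j\in\partial g(\y^j)$ for all $j\ge1$. Since $\partial g$ is monotone and $\B^\top\lam^*\in\partial g(\y^*)$,
\begin{equation}\label{eq:monotone}
\ip{\B\Delta\y}{\Delta\lam}\ge0,\qquad \ip{\B\tilde\y}{\tilde\lam}\ge0 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:residual}}

\begin{proof}
For every $\x$, we have $\Q\F^{k+1}(\x)-\Q\F^k(\x)=\Q\HH^{-1}(\s^{k+1}-\s^k)=\N\z$, where
\begin{equation*}
\z=\begin{pmatrix}\W\Delta\x\\ \Delta\lam/\sqrt\beta-\sqrt\beta\,\B\Delta\y\end{pmatrix}.
\end{equation*}
By Eq.~\eqref{eq:monotone}, $\|\z\|^2=d_k^2-2\ip{\B\Delta\y}{\Delta\lam}\le d_k^2$. As $\nabla l$ is $L$-Lipschitz, $\|\e^{k+1}(\x)-\e^k(\x)\|\le\gamma d_k$. Taking $\x=\hat\x^{k+1}$ gives $r_{k+1}\le\|\e\|+\gamma d_k\le\eta r_k+\gamma d_k$.
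\end{proof}

\subsection{Proof of Proposition~\ref{prop:distance}}

\begin{proof}
Eqs.~\eqref{eq:strong} and~\eqref{eq:monotone} give $G_k\ge\theta\|\Q\tilde\x\|^2\ge0$, so
\begin{equation}\label{eq:cross}
\ip{\Q\tilde\x}{\e}\le\sqrt{G_k/\theta}\;\eta r_k=\sqrt{2G_k}\;\kappa r_k .
\end{equation}
By Eq.~\eqref{eq:x}, $\nabla f(\x^{k+1})-\Q^\top\e=\nabla f(\hat\x^{k+1})=\s^k-\HH\x^{k+1}$. With Eqs.~\eqref{eq:lambda} and~\eqref{eq:kkt}, this becomes
\begin{align*}
&\nabla f(\x^{k+1})-\nabla f(\x^*)-\Q^\top\e\\
&\qquad=\A^\top(\tilde\lam+\beta\B\Delta\y)-\W^\top\W\Delta\x .
\end{align*}
Take the inner product with $\tilde\x$, use $\A\tilde\x=-\Delta\lam/\beta-\B\tilde\y$, and add $\ip{\B\tilde\y}{\tilde\lam}$ to both sides. We obtain
\begin{align*}
G_k-\ip{\Q\tilde\x}{\e}
={}&-\ip{\Delta\lam/\beta+\B\tilde\y}{\tilde\lam+\beta\B\Delta\y}\\
&-\ip{\W\tilde\x}{\W\Delta\x}+\ip{\B\tilde\y}{\tilde\lam}\\
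={}&-\ip{\tilde\w}{\M\Delta\w}-\ip{\B\Delta\y}{\Delta\lam}.
\end{align*}
Since $2\ip{\tilde\w}{\M\Delta\w}=V_{k+1}-V_k+d_k^2$, Eqs.~\eqref{eq:monotone} and~\eqref{eq:cross} yield
\begin{equation*}
V_{k+1}+d_k^2+2G_k-2\sqrt{2G_k}\;\kappa r_k\le V_k .
\end{equation*}
Adding $\kappa^2r_k^2$ to both sides gives Eq.~\eqref{eq:distance}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The right-hand side of Eq.~\eqref{eq:residual} is the average of $r_k$ and $\gamma d_k/(1-\eta)$ with weights $\eta$ and $1-\eta$. By convexity of the square,
\begin{equation*}
(1-\eta)\,r_{k+1}^2\le\eta(1-\eta)\,r_k^2+\gamma^2d_k^2 .
\end{equation*}
Add $\gamma^2$ times Eq.~\eqref{eq:distance} and discard the square containing $G_k$. The terms $\gamma^2d_k^2$ cancel, leaving
\begin{equation*}
E_{k+1}\le E_k-\delta r_k^2\qquad(k\ge1).
\end{equation*}
Here $E_k\ge0$, and $\delta>0$ by Eq.~\eqref{eq:eta}. Summing this inequality, and then summing Eq.~\eqref{eq:distance}, we get
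\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_{k\ge1}r_k^2\le \frac{E_1}{\delta},\\
\sum_{k\ge1}\Big[d_k^2+\big(\sqrt{2G_k}-\kappa r_k\big)^2\Big]\le V_1+\frac{\kappa^2E_1}{\delta}.
\end{gathered}
\end{equation}
Hence $r_k$, $d_k$ and $G_k$ all tend to zero. Write $\bm\rho_k=\A\x^{k+1}+\B\y^{k+1}-\cc=-\Delta\lam/\beta$. The first three limits follow from $\|\e\|\le\eta r_k$ and $\beta\|\B\Delta\y\|^2+\beta\|\bm\rho_k\|^2\le d_k^2$.

For the last limit, the subgradient inequalities at $(\x^*,\y^*)$ and at $(\x^{k+1},\y^{k+1})$ give
\begin{align*}
\ip{\lam^*}{\bm\rho_k}&=\ip{\nabla f(\x^*)}{\tilde\x}+\ip{\lam^*}{\B\tilde\y}\\
&\le f(\x^{k+1})+g(\y^{k+1})-f(\x^*)-g(\y^*)\\
&\le\ip{\nabla f(\x^{k+1})}{\tilde\x}+\ip{\lam^{k+1}}{\B\tilde\y}\\
&=\ip{\lam^*}{\bm\rho_k}+G_k ,
\end{align*}
and both ends tend to zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
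By Eqs.~\eqref{eq:test} and~\eqref{eq:sums}, $\sum_{k\ge1}\big(d_k^2+\|\e^k(\hat\x^{k+1})\|^2\big)\le C$. The smallest of the first $K$ terms is thus at most $C/K$.
\end{proof}

\end{document}
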